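# PRESCRIBING THE CRITERION OF MOST INFORMATIVE COMPONENT ANALYSIS

Claude

*Autonomous unpublished manuscript*

*Abstract:* Most informative component analysis (MICA) selects $d$ linear combinations $B^\top X$ of $p>d$ variables by minimizing $E\|X-E(X|B^\top X)\|^2$. We ask which functions of $B$ arise in this way. If $X$ has a density and finite variance, the criterion is continuous, positive, and no larger than that of principal component analysis. We prove that every continuous function of the span of $B$ lying strictly between these two bounds is attained exactly, at every $B$, by a density with the given covariance matrix. The density can be chosen to have bounded support, or to be smooth with bounded derivatives, but in general not both. The strict upper inequality cannot be dropped when $d\ge2$ or $p\ge4$. Consequences for the identification and the initial estimation of the components are given.

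*Key words and phrases:* Conditional expectation, digital sundial, dimension reduction, principal component analysis, projection pursuit.

## 1. Introduction

Principal component analysis (PCA), which goes back to Pearson (1901), summarizes a random vector by the linear combinations from which linear regression recovers it best. Its criterion is a rational function of the coefficients, fixed by the covariance matrix, and its local minima are global (Baldi and Hornik (1989)).

Several extensions allow the recovery to be nonlinear, among them the principal curves of Hastie and Stuetzle (1989) and the auto-associative models of Girard and Iovleff (2011). Jing, Lei, and Xia (2014, JLX hereafter) kept the linear combinations and replaced linear regression by conditional expectation. They called the minimizers the most informative components (MIC). They computed these iteratively and identified the starting value as the main obstacle. They proposed one on the basis of a normality assumption, leaving the general case open.

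How hard the minimization is depends on a prior question that does not seem to have been raised: what can the criterion look like as a function of the direction? One might expect strong constraints. All the conditional expectations come from one density, and a law with bounded support is already determined by its projections in an open set of directions. We show that there is no constraint besides continuity and two obvious bounds, as long as the upper bound is not touched.

## 2. Definition of the Criterion and Its Possible Shapes

Fix $1\le d<p$. Let $B$ be a $p\times d$ matrix with orthonormal columns and span $\mathcal S(B)$. When the basis does not matter, we identify $B$ with its span. The spans form the compact Grassmann manifold $\mathcal G$, with distance $\|BB^\top-B'B'^\top\|$ and rotation-invariant probability measure $\sigma$. Here $\|\cdot\|$ is the Euclidean norm of a vector or matrix. We write $|A|$ for Lebesgue measure, $\|\cdot\|_1$ and $\|\cdot\|_2$ for the Lebesgue norms, and $\|u\|_*=\int(1+\|x\|^2)|u(x)|dx$.

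Suppose $X$ has density $f$ and covariance matrix $\Sigma$. The criteria of MICA and PCA are, respectively,

$$Q_f(B)=E\|X-E(X|B^\top X)\|^2,\qquad L_\Sigma(B)=tr(\Sigma)-tr\{B^\top\Sigma^2B(B^\top\Sigma B)^{-1}\}.$$

The information contained in $B^\top X$ is $tr(\Sigma)-Q_f(B)$. If $X$ is elliptical, its regressions are linear and $Q_f=L_\Sigma$. JLX standardize the variables, which amounts to taking $\Sigma$ to be a correlation matrix.

**Proposition 1.** *For a density $f$ with finite second moments, $Q_f$ is continuous on $\mathcal G$ and $0<Q_f\le L_\Sigma$. If densities $f_j$ satisfy $\|f_j-f\|_*\to0$, then $Q_{f_j}\to Q_f$ uniformly.*

Our main result says that an arbitrarily small displacement of the variables can lower the criterion to any smaller positive continuous function.

**Theorem 1.** *Let $X_0$ have a density $f$ with finite second moments, and let $q$ be continuous on $\mathcal G$ with $0<q<Q_f$. For every $\epsilon>0$ there is a random vector $X$ with a density $g$, and with the mean and covariance matrix of $X_0$, such that*

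$$Q_g(B)=q(B)\quad\text{for every }B\in\mathcal G.$$

*The two vectors can be coupled so that $\|X-X_0\|\le\epsilon$ almost surely, and $\|g-f\|_1/2\le\max(1-q/Q_f)+\epsilon$.*

Taking $X_0$ elliptical answers our question.

**Corollary 1.** *Let $\Sigma$ be positive definite. Every continuous $q$ with $0<q<L_\Sigma$ is the criterion of a density with bounded support, mean zero, and covariance matrix $\Sigma$. Hence, in the uniform norm on $C(\mathcal G)$, the criteria of densities with covariance matrix $\Sigma$ form a set with interior $\{0<q<L_\Sigma\}$ and closure $\{0\le q\le L_\Sigma\}$. The closure is the same if only smooth densities with bounded support are allowed.*

**Example 1.** Let $\mathcal A\subset\mathcal G$ be closed and nonempty, and take $q(B)=\delta\{1+\mathrm{dist}(B,\mathcal A)\}$ with $\delta$ small. The set of minimizers is exactly $\mathcal A$. Thus, for any $\Sigma$, the directions of the first MIC can form a Cantor set, or the last principal component can be the unique first MIC.

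**Example 2.** Let $d=1$, $X_0\sim N(0,I_p)$, and $q\equiv p-c$ with $1<c<p$. Every linear combination of $X$ then contains exactly the same information $c$. Yet $X$ is not spherical, since a spherical vector with identity covariance has information 1 in each direction.

## 3. Connection with Other Approaches

Earlier work on this criterion mostly concerns its upper bound. Eaton (1986) characterized spherical laws by linearity of the regression in every direction. Hall and Li (1993), Leeb (2013), and Steinberger and Leeb (2018) gave conditions under which regressions are nearly linear in most directions when $p$ is large. Zhao (2026, Section 9) studied, for laws with exponential moments, which sets can be the set of directions of exactly linear regression. Theorem 1 prescribes the amount of nonlinearity in every direction.

The closest result in spirit is the digital sundial theorem of Falconer (1986), which extends the planar work of Davies (1952). It produces a set whose projections agree with prescribed sets, up to null sets, in almost every direction. See Falconer, Fraser, and Jin (2015) for a survey. We borrow the Venetian blind construction from that literature, and Lemma 3 below is a version for $\mathcal G$ of the covering theorem of Davies and Falconer. A projected set, however, does not determine conditional expectations. We have to control the projected mass of each part of a density, in every direction, and end with an exact equality.

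The averaging in Lemma 2 is the argument of Banach and Saks (1930). The passage from approximate to exact equality follows the scheme of Nash (1954) for isometric embeddings, where a strict inequality is also needed to start.

## 4. Construction of the Densities

We rearrange the mass of $f$ inside small cubes. A fraction $s(B)$ of it is made to project onto a set of tiny measure, where $B^\top X$ identifies the cube. The rest projects almost as before. This multiplies the criterion by nearly $1-s(B)$. Write $\pi_Bf$ for the image of a density, or of a measure, under $x\mapsto B^\top x$.

A *path* is a matrix-valued function on $[0,1]$ that is Lipschitz on each member of a finite partition into intervals of positive length. For a path $C$ with $k$ columns and $n\ge2$, put $C_j=C(j/n)$ and

$$Y_n(C)=\sum_{j=0}^{n-1}n^{-j-1}C_jV_j+n^{-n}C_nV,\tag{4.1}$$

where the $V_j$ are uniform on $\{0,\ldots,n-1\}^k$, $V$ is uniform on $[0,1]^k$, and all are independent. Then $\|Y_n(C)\|\le2\sqrt k\sup\|C\|$, and $Y_n(C)$ can be coupled with $C(0)V$ to within $O(1/n)$.

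**Lemma 1.** *Let $C$ be a path of $k\times k$ matrices.*

(i) *If $\inf_t|\det C(t)|=0$, the support of $Y_n(C)$ has measure at most $K/n$.*

(ii) *If $\inf_t|\det C(t)|\ge c>0$, then $Y_n(C)$ has a density with $L^2$ norm at most $K$.*

*The constant $K$ depends only on $k$, the partition, bounds for $C$ and its Lipschitz constants, and in* (ii) *on $c$.*

For a path $W$ of $p\times d$ matrices we have $B^\top Y_n(W)=Y_n(B^\top W)$. We call the closed set

$$\mathcal Z(W)=\{B\in\mathcal G:\inf_t|\det B^\top W(t)|=0\}$$

a *swept set*. Rotations of swept sets are swept. So are finite unions, by concatenation of paths.

**Lemma 2.** *Let $\mathcal U$ be swept and let $\mathcal F\subset\mathcal G$ be compact and disjoint from $\mathcal U$. Let $f\ge0$ be integrable and vanish almost everywhere outside an open set $O$. For every $\epsilon>0$ there is a nonnegative $g\in C_c^\infty(O)$ with $\int g=\int f$ such that*

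$$|\mathrm{supp}\,\pi_Bg|<\epsilon\ \text{ for }B\in\mathcal U,\qquad\|\pi_Bg-\pi_Bf\|_1<\epsilon\ \text{ for }B\in\mathcal F.$$

A swept set contains whole hypersurfaces of $\mathcal G$. Nevertheless, it can be placed anywhere, up to small measure.

**Lemma 3.** *For every measurable $\mathcal A\subset\mathcal G$ and $\epsilon>0$ there is a swept set $\mathcal U$ with $\sigma(\partial\mathcal U)=0$ and $\sigma(\mathcal A\triangle\mathcal U)<\epsilon$.*

Averaging over small rotations removes the exceptional directions.

**Lemma 4.** *Let $s:\mathcal G\to[0,1]$ be continuous and $\epsilon>0$. There are finitely many swept sets $\mathcal U_i$, compact sets $\mathcal F_i$ with $\mathcal F_i\cap\mathcal U_i=\emptyset$, and positive weights $\lambda_i$ with sum 1, such that everywhere on $\mathcal G$*

$$\sum_i\lambda_i1_{\mathcal U_i}\ge s-\epsilon,\qquad\sum_i\lambda_i1_{\mathcal F_i}\ge1-s-\epsilon.$$

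These lemmas give the step that is iterated in Theorem 1. Its cost is proportional to the relative change in the criterion, however rapidly that change oscillates.

**Proposition 2.** *Let $f$ be a density with finite second moments, and fix a grid of cubes in $\mathbb R^p$. Let $s:\mathcal G\to[0,1]$ be continuous, $\theta=\max s$, and $\epsilon>0$. There is a density $g$ with the same mean, covariance matrix, and mass in each grid cube as $f$, such that*

$$\sup_{\mathcal G}|Q_g-(1-s)Q_f|<\epsilon,\qquad\|g-f\|_1<2\theta+\epsilon,\qquad\|g-f\|_*<2\theta\|f\|_*+\epsilon.$$

## 5. Smooth Densities and the Initial Estimator

JLX choose their starting value among the eigenvectors of an estimate of

$$S(f)=E\{\nabla f(X)\nabla^\top f(X)\}.$$

Smoothness of $f$ alone puts no restriction on the criterion, and it does not tie these eigenvectors to it.

**Theorem 2.** *Let $\Sigma$ be positive definite and let $q$ be continuous with $0<q<L_\Sigma$. Let $\theta_1,\ldots,\theta_p$ be any orthonormal basis, and let $\epsilon>0$. There is a density $g$ with covariance matrix $\Sigma$ and bounded derivatives of all orders such that $Q_g=q$, and $S(g)$ has distinct eigenvalues with unit eigenvectors within $\epsilon$ of $\theta_1,\ldots,\theta_p$. If only $\sup|Q_g-q|<\epsilon$ is required, $g$ can also have bounded support.*

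**Example 3.** Let $d=1$ and $\Sigma=I_p$, and let $\beta_0$ be a unit vector not parallel to any $\theta_j$. For small $\delta$, take $q(\beta_0)=\delta$, and $q=p-1-\delta$ outside a small neighborhood of $\pm\beta_0$. Then $\beta_0^\top X$ explains nearly all of the variation. Each eigenvector of $S(g)$ explains the proportion $(1+\delta)/p$, and the criterion is constant around it. The starting value therefore cannot be justified from smoothness alone.

## 6. Restrictions on the Criterion

The exact statements of Corollary 1 and Theorem 2 cannot be combined.

**Proposition 3.** *If $f$ is square integrable and has bounded support, there is a constant $K$ such that, for all orthogonal matrices $\Gamma$,*

$$\int|Q_f(\Gamma B)-Q_f(B)|^2d\sigma(B)\le K\|\Gamma-I_p\|^{\min(2,\,p-d)}.\tag{6.1}$$

*Consequently, some continuous functions with $0<q<L_\Sigma$ are not the criterion of any such density.*

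The strict inequality $q<L_\Sigma$ also matters. Exact linearity in some directions constrains the other directions, although arbitrarily near linearity does not.

**Proposition 4.** *Let $f$ be a density with covariance matrix $I_p$, so that $L_\Sigma=p-d$.*

(i) *If $d\ge2$ and $Q_f=p-d$ outside a closed set of diameter less than 1, then $Q_f\equiv p-d$.*

(ii) *If $d=1$, $p\ge4$, and $Q_f(\beta)=p-1$ for all unit vectors $\beta$ in some three-dimensional subspace, then $\int Q_f\,d\sigma\ge c_p>0$, where $c_p$ depends only on $p$.*

*Hence, if $d\ge2$ or $p\ge4$, some continuous $q$ with $0<q\le p-d$ is not the criterion of any density with covariance matrix $I_p$.*

## 7. Conclusion

We have determined the interior and the closure of the set of MICA criteria of densities with a given covariance matrix, for all $1\le d<p$. Strictly below the PCA criterion, every positive continuous shape occurs. Guarantees for local search, or for uniqueness of the components, must therefore rest on further assumptions about the distribution.

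The results concern the population criterion, and our densities have very fine structure. We have not characterized the attainable functions that touch $L_\Sigma$, and for $d=1$ and $p\le3$ we do not know whether there is any obstruction. We also do not know whether every smooth $q$ with $0<q<L_\Sigma$ is attained exactly by a smooth density with bounded support.

## Appendix: Proofs

The letter $K$ denotes constants that may change from line to line. For $u\ge0$ with $\|u\|_*<\infty$, write

$$Q_u(B)=\inf_h\int\|x-h(B^\top x)\|^2u(x)dx,\tag{A.1}$$

the infimum being over measurable $h$. This is monotone, positively homogeneous, and superadditive in $u$. Let $Q_u^\chi$ be the same infimum with the target $x$ replaced by $\chi(x)$. The square roots are distances to a subspace of $L^2(u)$, so

$$\big|Q_u^{1/2}-(Q_u^\chi)^{1/2}\big|\le\Big\{\int\|x-\chi(x)\|^2u(x)dx\Big\}^{1/2}.\tag{A.2}$$

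If $\|\chi\|\le M$, only functions with $\|h\|\le M$ need be considered in $Q_u^\chi$.

**Proof of Proposition 1.** Affine functions $h$ give $Q_f\le L_\Sigma$. The set $\{x:x=h(B^\top x)\}$ is null by Fubini's theorem, so $Q_f>0$. With $\chi(x)=x1(\|x\|\le M)$ we have $|Q_{f_j}^\chi-Q_f^\chi|\le4M^2\|f_j-f\|_1$. Uniform convergence follows from (A.2) on letting $j\to\infty$ and then $M\to\infty$. Finally, $Q_f(\Gamma B)=Q_{f\circ\Gamma}(B)$ for orthogonal $\Gamma$, and $\|f\circ\Gamma-f\|_*\to0$ as $\Gamma\to I_p$. Hence $Q_f$ is continuous.

**Proof of Lemma 1.** Put $T_n=C_nV$ and $T_j=(C_jV_j+T_{j+1})/n$, so that $T_0=Y_n(C)$. The $T_j$ are uniformly bounded. Thus $T_j$ lies in $J_j$, the closed $K/n$-neighborhood of $C_j[0,1]^k$, and $|J_j|\le|\det C_j|+K/n$.

For each $j$, the support of $T_0$ is covered by $n^{jk}$ translates of $n^{-j}J_j$, so its measure is at most $|J_j|$. Under (i), some $j$ has $|\det C_j|\le K/n$. This proves (i).

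Under (ii), the inverses $C_j^{-1}$ are uniformly bounded. Let $g_j$ be the density of $T_j$, and set

$$P_j(t)=\sum_{v\in\mathbb Z^k}g_{j+1}(t-C_jv)\quad(j<n),\qquad P_n\equiv|\det C_n|^{-1}.$$

Then $P_j$ is periodic for the lattice $C_j\mathbb Z^k$, and $g_j(t)\le P_j(nt)1_{J_j}(t)$. Let $e_j$ be the integral of $P_j^2$ over one period cell. Write $A^+$ for the $K/n$-neighborhood of a set $A$. Covering $A$ by period cells of $P_j(n\,\cdot)$ gives

$$\int_AP_j(nt)^2dt\le e_j|A^+|/|\det C_j|.\tag{A.3}$$

For $j\ge1$, let $N(t)$ be the number of $v\in\mathbb Z^k$ with $t-C_{j-1}v\in J_j$. This function is periodic for $C_{j-1}\mathbb Z^k$ and bounded by $K$. By the Cauchy–Schwarz inequality, $e_{j-1}\le\int Ng_j^2$.

With $\eta_j=\|C_j-C_{j-1}\|+1/n$, we have $J_j\subset C_{j-1}[-K\eta_j,1+K\eta_j]^k$. Hence, with the same $K$, $N\le1$ on $C_{j-1}(K\eta_j,1-K\eta_j)^k$. The remaining part $A$ of $J_j$ satisfies $|A^+|\le K\eta_j$. By (A.3),

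$$e_{j-1}\le e_j\frac{|J_j^+|+K|A^+|}{|\det C_j|}\le e_j(1+K\eta_j).$$

The sum of the $\eta_j$ is at most one plus the total variation of $C$, and $e_n\le1/c$. So $e_0\le K$, and (A.3) gives $\int g_0^2\le K$.

**Proof of Lemma 2.** Since $\pi_B$ is a contraction in $L^1$, we may assume that $f$ is a continuous probability density with compact support in $O$. Let $\mathcal U=\mathcal Z(W)$. Multiplying $W$ by a small constant does not change $\mathcal U$. We may therefore assume that convolution with the law of $W(0)V$ changes $f$ by less than $\epsilon$ in $L^1$, and that $\mathrm{supp}\,f+\mathrm{supp}\,Y_n(W)\subset O$ for all $n$.

Let $B$ range over the compact set of orthonormal bases of members of $\mathcal F$. On this set $\inf_t|\det B^\top W(t)|$ is bounded away from zero. The densities $u_B$ of $B^\top W(0)V$ form a compact subset of $L^1$, so translation is uniformly continuous on them. Discretizing $f$ finely, we obtain a probability measure $\mu$ with $N_0$ atoms in $\mathrm{supp}\,f$ such that

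$$\|(\pi_B\mu)*u_B-\pi_Bf\|_1<2\epsilon,\qquad B\in\mathcal F.$$

Let $w_{n,B}$ be the density of $B^\top Y_n(W)$ minus $u_B$. These functions vanish outside a fixed ball, and $\|w_{n,B}\|_2\le K$ by Lemma 1(ii). For Lipschitz $\phi$, the coupling noted after (4.1) gives $\int w_{n,B}\phi\to0$ uniformly in $B$. By the $L^2$ bound, this convergence also holds uniformly for $\phi$ in any compact subset of $L^2$.

For fixed $n$, the family $\{w_{n,B}\}$ is such a compact set. Indeed, $w_{n,B}$ is a finite combination of uniform densities on nondegenerate parallelepipeds that vary continuously with $B$. Given $N$ and any $n_1$, we can thus choose $n_1<\cdots<n_N$ with

$$\Big|\int w_{n_i,B}w_{n_j,B}\Big|\le1/N,\qquad i\ne j,\ B\in\mathcal F.$$

The average of the $w_{n_i,B}$ then has $L^2$ norm, and hence $L^1$ norm, at most $K/\sqrt N$. Fix $N$ so that this is below $\epsilon$, and let $\nu$ be the average of the laws of the $Y_{n_i}(W)$. Then $\|\pi_B(\mu*\nu)-\pi_Bf\|_1<3\epsilon$ on $\mathcal F$.

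Let $D$ be the compact support of $\mu*\nu$. For $B\in\mathcal U$, Lemma 1(i) gives $|B^\top D|\le N_0NK/n_1$, which is below $\epsilon$ if $n_1$ was chosen large. For each such $B$, some neighborhood of $B^\top D$ also has measure below $\epsilon$. By compactness of $\mathcal U$, one radius serves for all $B\in\mathcal U$.

Take $g$ to be $\mu*\nu$ convolved with a smooth density of sufficiently small support. It has the stated properties with $4\epsilon$ in place of $\epsilon$.

**Proof of Lemma 3.** We first prove a covering statement. Let $\mathcal L$ be a linear space of affine maps $\mathbb R^m\to\mathbb R^k$ that contains the constants, and suppose each variable $x_i$ is a coordinate of some member of $\mathcal L$. Call $\{(x,y):\|y-\ell(x)\|_\infty\le r\}$, with $\ell\in\mathcal L$, a tube.

*Claim. For any finite absolutely continuous measure on $\mathbb R^{m+k}$, each bounded box $I\times J$ is a limit in measure of finite unions of tubes.*

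For $m=0$ the tubes are cubes and the claim is clear. Otherwise, fix a small $\delta$ and a large $R$, and write $I^\delta$ for the open $\delta$-neighborhood of $I$ in the maximum norm.

Suppose the $l$th coordinate of $\ell\in\mathcal L$ is $x_i$. Replace the $l$th column $\mathbf e_l$ of the identity matrix by $\ell(x)-z\mathbf e_l$. The resulting matrix has determinant $x_i-z$. Let $z$ run through $[-R,R]\setminus I_i^\delta$, where $I_i$ is the $i$th side of $I$, and do this for $i=1,\ldots,m$ in turn. We obtain a path $H_x(t)$ whose columns, as functions of $x$, belong to $\mathcal L$. It satisfies

$$\inf_t|\det H_x(t)|\ge\delta\ \text{ on }I,\qquad\inf_t|\det H_x(t)|=0\ \text{ on }[-R,R]^m\setminus I^\delta.$$

Let $D_n(x)$ be the support of $\rho Y_n(H_x)$, with $\rho>0$ so small that $\|y\|_\infty<\delta$ on $D_n(x)$ for all $n$ and $x\in[-R,R]^m$. Lemma 1 and the Cauchy–Schwarz inequality give $|D_n(x)|\ge c>0$ on $I$, with $c$ independent of $n$. Lemma 1 also gives $|D_n(x)|\le K/n$ on $[-R,R]^m\setminus I^\delta$.

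Choose $y_1,\ldots,y_N$ independently and uniformly in $J^\delta$, and put

$$T=\Big\{(x,y):x\in[-R,R]^m,\ y\in\bigcup_{i=1}^N(y_i+D_n(x))\Big\}.$$

A point of $I\times J$ is missed with probability at most $(1-c/|J^\delta|)^N$. The part of $T$ outside $I^\delta\times J^{2\delta}$ has Lebesgue measure at most $(2R)^mNK/n$. Choosing first $N$, then $n$, and then a realization, we make both the missed part and the excess as small as we please.

By (4.1), $T$ is the union of the graphs over $[-R,R]^m$ of a compact subset of $\mathcal L$. Over this cube, the tubes of radius $r$ around a sufficiently fine finite net of that subset cover $T$ and lie within its $r$-neighborhood. Since $T$ is compact, their excess measure tends to zero with $r$. As $R$ is arbitrarily large and $\delta$ arbitrarily small, the claim follows.

Outside a closed null set, members of $\mathcal G$ are uniquely the row spaces of matrices $(I_d,A)$, with $A$ of size $d\times(p-d)$. In this chart $\sigma$ is absolutely continuous, and it suffices to approximate boxes. We apply the claim twice.

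First let $y$ be the first row $A_1$, let $x$ consist of the other rows, and let $\mathcal L$ consist of the maps $y_0+\sum_{i\ge2}a_iA_i$. Boxes are then limits of finite unions of sets $\{\|a^\top A-y_0\|_\infty\le r\}$ with $a_1=1$.

For each such set, work in the variable $a^\top A\in\mathbb R^{p-d}$, with the image of $\sigma$. Let $y$ be its first coordinate, let $x$ be the others, and let $\mathcal L$ contain all affine functions. It follows that boxes are limits of finite unions of slabs

$$\{A:|a^\top Ab-c|\le r\},\qquad a_1=1,\ b\ne0.$$

It remains to see that such a slab is the part of a swept set in the chart. Let $W$ have first column $(-z\mathbf e_1^\top,b^\top)^\top$, with $z$ running through $[c-r,c+r]$. Let its other columns be a basis of $a^\perp\subset\mathbb R^d$, padded with zeros. Then $\det\{(I_d,A)W\}$ is a nonzero constant times $a^\top Ab-z$, as required. A finite union of these swept sets has null boundary.

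**Proof of Lemma 4.** Let $\Gamma$ be uniform on a neighborhood of $I_p$ in the orthogonal group, so small that $|s(\Gamma B)-s(B)|\le\epsilon$ for all $B$. For every $B$, the law of $\Gamma B$ is at most $K_0\sigma$, with $K_0$ independent of $B$. Take $m\ge1/\epsilon$ and $\mathcal A_l=\{s\ge l/m\}$ for $l=1,\ldots,m$. Then $m^{-1}\sum_l1_{\mathcal A_l}$ is within $\epsilon$ of $s$.

By Lemma 3, there are swept sets $\mathcal U_l$, compact sets $\mathcal F_l$ disjoint from $\mathcal U_l$, and continuous functions $0\le\phi_l\le1_{\mathcal U_l}$ and $0\le\psi_l\le1_{\mathcal F_l}$ that are within $\epsilon/K_0$ in $L^1(\sigma)$ of $1_{\mathcal A_l}$ and $1-1_{\mathcal A_l}$, respectively. The null boundary is used to find $\phi_l$. For every $B$,

$$m^{-1}\sum_lE\phi_l(\Gamma B)\ge s(B)-3\epsilon,\qquad m^{-1}\sum_lE\psi_l(\Gamma B)\ge1-s(B)-3\epsilon.$$

By uniform continuity, the law of $\Gamma$ can be replaced by one with finite support at a further cost of $\epsilon$. The sets $\Gamma^{-1}\mathcal U_l$ and $\Gamma^{-1}\mathcal F_l$ then give the lemma with $4\epsilon$ in place of $\epsilon$.

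**Proof of Proposition 2.** Assume $\theta>0$, and let $\eta>0$ be small. The constants in $O(\eta)$ depend only on $f$, $p$, and the grid.

*The rearrangement.* Choose $R$ so that the restriction $f_0$ of $f$ to the complement of $[-R,R]^p$ has $\|f_0\|_*\le\eta^2$. Divide $[-R,R]^p$ into finitely many boxes $\Delta_l$ of diameter at most $\eta$, each inside one grid cube. Let $\chi$ equal the center $c_l$ on $\Delta_l$, and zero outside $[-R,R]^p$. Put $M=R\sqrt p$ and $\delta=\eta^2/M^2$.

Apply Lemma 4 to $s/\theta$ with tolerance $\delta$. Order the pairs $\alpha=(l,i)$ and put $f_\alpha=\theta\lambda_if1_{\Delta_l}$. For each pair in turn, apply Lemma 2 to $f_\alpha$, $\mathcal U_i$, $\mathcal F_i$, and the interior of $\Delta_l$, with tolerance $\epsilon_\alpha$. Call the result $g_\alpha$, and set

$$g=f_0+(1-\theta)(f-f_0)+\sum_\alpha g_\alpha.$$

Each $\pi_Bg_\alpha$ is bounded uniformly in $B$. The family $\{\pi_Bf\}$ is uniformly integrable, as is seen by approximating $f$ in $L^1$ by a bounded function with bounded support. We can therefore choose the tolerances successively so that, for all $B$,

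$$\sum_\alpha\epsilon_\alpha\le\delta,\qquad\sum_\alpha\|\pi_Bg_\alpha\|_\infty\sum_{\alpha'>\alpha}\epsilon_{\alpha'}\le\delta,\qquad\int_A\pi_Bf\le\delta\ \text{ if }|A|\le\sum_\alpha\epsilon_\alpha.\tag{A.4}$$

At most a fraction $\theta$ of the mass has moved, and only within the boxes. Hence $\|g-f\|_1\le2\theta$ and $\|g-f\|_*\le2\theta\|f\|_*+O(\eta)$. By (A.2), $Q_f-Q_f^\chi$ and $Q_g-Q_g^\chi$ are uniformly $O(\eta)$.

*The criterion.* Fix $B$ and write $s=s(B)$. Call $\alpha=(l,i)$ revealed if $B\in\mathcal U_i$, and hidden if $B\in\mathcal F_i$. By Lemma 4, the hidden $f_\alpha$ add up to $v(f-f_0)$ with $|v-(\theta-s)|\le\delta$. The pairs of neither kind have total mass at most $2\delta$.

Let $g'$ be $g$ with the revealed terms removed. For $\|h\|\le M$, write $\Phi_h(u)=\int\|\chi(x)-h(B^\top x)\|^2u(x)dx$. Since $\chi$ is constant on each box, hidden pairs satisfy $|\Phi_h(g_\alpha)-\Phi_h(f_\alpha)|\le4M^2\epsilon_\alpha$. Also $\Phi_h(f_0)\le M^2\|f_0\|_1\le p\eta^2$. Therefore

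$$|\Phi_h(g')-(1-s)\Phi_h(f)|\le(p+16)\eta^2.\tag{A.5}$$

As $g\ge g'$, this gives $Q_g^\chi(B)\ge(1-s)Q_f^\chi(B)-(p+16)\eta^2$.

For the reverse bound, start with the function $h$ that is optimal for $Q_f^\chi(B)$. Go through the revealed pairs in order, each time redefining $h$ to equal $c_l$ on $\mathrm{supp}\,\pi_Bg_\alpha$. By (A.4), this raises $\Phi_h(f)$ by at most $4M^2\delta$. A revealed $g_\alpha$ incurs an error only where a later pair has redefined $h$. By (A.4), these errors add up to at most $4M^2\delta$. With (A.5),

$$Q_g^\chi(B)\le(1-s)Q_f^\chi(B)+(p+24)\eta^2.$$

Thus $Q_g=(1-s)Q_f+O(\eta)$ uniformly on $\mathcal G$.

*The moments.* The moments of $g$ of order at most two are within $O(\eta)$ of those of $f$. Fix a grid cube $\Delta$ of positive mass, independently of $\eta$. The Gram matrix of the monomials of degree at most two under $g1_\Delta$ is within $O(\eta)$ of that under $f1_\Delta$, which is positive definite. So there is a quadratic polynomial $P$, with coefficients $O(\eta)$, such that $g(1+P1_\Delta)$ has exactly the moments of $f$ of orders 0, 1, and 2.

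For small $\eta$ this is a density, and it has the same mass as $f$ in every grid cube. By (A.1), the correction multiplies the criterion by $1+O(\eta)$. Taking $\eta$ small completes the proof.

**Proof of Theorem 1.** Fix a grid whose cubes have diameter at most $\epsilon$. Choose $0<\delta\le\epsilon/3$ with $(1+\delta)q\le Q_f$, and put $q_j=(1+2^{-j}\delta)q$ and $f_0=f$.

Given $f_j$ with $Q_{f_j}\ge q_{j+1}$, the function $s_j=1-q_{j+1}/Q_{f_j}$ is continuous by Proposition 1 and takes values in $[0,1]$. Apply Proposition 2 to $f_j$ and $s_j$ with tolerance at most $2^{-j}\delta$. If the tolerance is small enough, the resulting density $f_{j+1}$ satisfies

$$q_{j+2}\le Q_{f_{j+1}}\le q_j,$$

and the induction continues. We have $\max s_0\le\max(1-q/Q_f)$, and $\max s_j\le2^{1-j}\delta$ for $j\ge1$.

All the $f_j$ have the same first and second moments, so $\|f_j\|_*=\|f\|_*$. Hence $\sum_j\|f_{j+1}-f_j\|_*<\infty$. The limit $g$ is a density with the same moments and grid masses as $f$, and $Q_g=q$ by Proposition 1. Equality of the grid masses gives the coupling. Summing the $L^1$ bounds gives $\|g-f\|_1\le2\max s_0+6\delta$.

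**Proof of Corollary 1.** Apply Theorem 1 to the uniform law on the centered ellipsoid with covariance matrix $\Sigma$. The interior and closure then follow from Proposition 1. For the last statement, replace $X$ by $(1-t^2)^{1/2}X+tX'$, where $X'$ is independent and centered, with covariance matrix $\Sigma$ and a density in $C_c^\infty$. Let $t\to0$ and use Proposition 1.

**Proof of Theorem 2.** Let $X_1$ and $X_2$ be centered, with densities $u_1,u_2\in C_c^\infty$, and let $w>0$. Let $u^{(t)}$ be the density of the mixture that takes $(1-t)^{-1/2}X_1$ with probability $1-t$ and $(w/t)^{1/2}X_2$ with probability $t$. Its covariance matrix is $Cov(X_1)+w\,Cov(X_2)$. As $t\to0$, $u^{(t)}\to u_1$ in $L^1$ and uniformly with each derivative, and

$$\limsup\|u^{(t)}-u_1\|_*\le wE\|X_2\|^2,\qquad Q_{u^{(t)}}\to Q_{u_1}+wQ_{u_2}\ \text{ uniformly}.\tag{A.6}$$

In the last limit, the lower bound is superadditivity. For the upper bound, the first part of the mixture lies in a ball of fixed radius $M$. Use its optimal predictor when $\|B^\top x\|\le M$, and that of the second part otherwise. The excess error is at most $KwP\{\|B^\top X_2\|\le M(t/w)^{1/2}\}$, which tends to zero uniformly in $B$.

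Let $f_0(x)=\det(A)\phi(Ax)$, where $\phi\in C_c^\infty$ is a spherical density and $A$ is symmetric with eigenvectors $\theta_1,\ldots,\theta_p$ and distinct positive eigenvalues. Then $S(f_0)$ is a positive multiple of $A^2$. If the eigenvalues are large, the covariance matrix $\Sigma_0$ of $f_0$ is small. Then $\Sigma_1=\Sigma-\Sigma_0$ is positive definite, and $r=q-Q_{f_0}$ satisfies $\delta<r<L_{\Sigma_1}-\delta$ for some $\delta>0$.

We construct centered densities $f_j\in C_c^\infty$ with covariance matrix $\Sigma-2^{-j}\Sigma_1$ and

$$|Q_{f_j}-(q-2^{-j}r)|\le2^{-j-1}\delta.$$

This holds for $j=0$. Given $f_j$, the function $r_j=2^{j+1}(q-2^{-j-1}r-Q_{f_j})$ is within $\delta$ of $r$, so $0<r_j<L_{\Sigma_1}$. Corollary 1 gives a centered density $u_2\in C_c^\infty$ with covariance matrix $\Sigma_1$ and $|Q_{u_2}-r_j|\le\delta/4$. Apply (A.6) with $u_1=f_j$ and $w=2^{-j-1}$, and take $f_{j+1}=u^{(t)}$ with $t$ small.

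If the successive values of $t$ are small enough, $f_j$ converges in $\|\cdot\|_*$, and uniformly with each derivative, to a density $g$. This density has covariance matrix $\Sigma$ and $Q_g=q$. We can make $\|g-f_0\|_1$ and $\sup\|\nabla g-\nabla f_0\|$ as small as we please. Then $S(g)$ is close to $S(f_0)$, which gives the statement on eigenvectors. For the version with bounded support, make a single step from $f_0$ with $w=1$ and $Q_{u_2}$ close to $r$.

**Proof of Proposition 3.** We may assume that $t=\|\Gamma-I_p\|$ is small. Put $u=f-f\circ\Gamma$, so that $\int\|x\|^2u=0$. Only uniformly bounded $h$ matter in (A.1). Expanding the square there and using the bounded support gives

$$|Q_f(B)-Q_f(\Gamma B)|\le K\sum_v\|\pi_Bv\|_2,$$

where $v$ runs through $u,x_1u,\ldots,x_pu$. The Fourier transform of $\pi_Bv$ is the restriction of $\hat v$ to $\mathcal S(B)$. Hence, by Plancherel's theorem and polar coordinates,

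$$\int\|\pi_Bv\|_2^2\,d\sigma=K\int|\hat v(\xi)|^2\|\xi\|^{d-p}d\xi.\tag{A.7}$$

For smooth $\psi$, we have $\int u\psi=\int f(\psi-\psi\circ\Gamma^{-1})$. Joining $\Gamma$ to $I_p$ by rotations bounds this in absolute value by $Kt$ times the $L^2$ norm of $\nabla\psi$ on a fixed ball. Thus each $v$ has Sobolev norm $\|v\|_{H^{-1}}\le Kt$, and $|\hat v(\xi)|\le Kt$ for $\|\xi\|\le1$. Also $\|v\|_2\le K$.

The part of (A.7) with $\|\xi\|\le1$ is therefore at most $Kt^2$. The rest is at most $K\|v\|_{H^{-1}}^2\le Kt^2$ if $p-d\ge2$, and at most $K\|v\|_2\|v\|_{H^{-1}}\le Kt$ if $p-d=1$. This proves (6.1).

For each fixed $K$, the continuous functions satisfying (6.1) form a closed subset of $C(\mathcal G)$. It has empty interior, since adding a small, rapidly oscillating function violates (6.1). The last statement follows from Baire's theorem.

**Proof of Proposition 4.** Center $X$, and let $\varphi$ be its characteristic function. If $Q_f(B)=p-d$, then $E(X|B^\top X)=BB^\top X$. Consequently,

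$$(I_p-BB^\top)\nabla\varphi(\xi)=0\quad\text{for }\xi\in\mathcal S(B).\tag{A.8}$$

(i) Fix $\xi\ne0$. The members of $\mathcal G$ containing $\xi$ form a manifold of diameter greater than 1, so (A.8) holds on a nonempty open part of it. The subspaces in such an open part intersect only in the line through $\xi$. Hence $\nabla\varphi(\xi)$ is parallel to $\xi$ for every $\xi$. So $X$ is spherical and $Q_f\equiv p-d$.

(ii) By (A.8), the projection of $X$ on the three-dimensional subspace is spherical. Write it as $\rho\Theta$, with $\Theta$ uniform on the unit sphere of that subspace and independent of $\rho>0$. Since $E\rho^2=3$ and $E\|X\|^2=p$, the values of $\rho$ with $E(\|X\|^2|\rho)\le p\rho^2$ contribute at least 2 to $E\rho^2$.

Condition on such a value, which can only reduce the prediction error. Put $X'=X/\rho$, so that $P(\|X'\|>2\sqrt p)\le1/4$. Partition the sphere by a cubic grid of side $\delta$. Let $\mu_i$ be the law of $X'$ restricted to the event that $\Theta$ is in the $i$th cell and $\|X'\|\le2\sqrt p$.

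We use the following projection theorem (Mattila (1995, Theorem 9.7)). If a compactly supported finite measure $\mu$ has $I(\mu)=\iint\|x-x'\|^{-1}d\mu(x)d\mu(x')<\infty$, then $\pi_\beta\mu$ has a density for almost every $\beta$, and $\int\|\pi_\beta\mu\|_2^2d\sigma\le KI(\mu)$, with $K$ depending only on $p$. For an independent copy $\Theta'$ of $\Theta$,

$$\sum_iI(\mu_i)\le E\big[\|\Theta-\Theta'\|^{-1}1(\|\Theta-\Theta'\|\le2\delta)\big]\le K\delta.$$

A ball of radius $\delta$ meets a bounded number of cells. So, for almost every $\beta$ and every predictor $h$, the Cauchy–Schwarz inequality gives

$$P\{\|\Theta-h(\beta^\top X')\|\le\delta\}\le\frac14+K\Big(\sum_i\|\pi_\beta\mu_i\|_2^2\Big)^{1/2}.$$

The average of the right side over $\beta$ is at most $1/4+K\sqrt\delta$, which is at most $1/2$ for a suitable $\delta=\delta(p)$. The least mean squared error for $\Theta$, averaged over $\beta$, is then at least $\delta^2/2$. Multiplying by $\rho^2$ and integrating gives $\int Q_f\,d\sigma\ge\delta^2$.

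For the last statement, when $d\ge2$ take $q$ equal to $p-d$ except for a dip on a small ball. When $d=1$ and $p\ge4$, the directions in a three-dimensional subspace form a closed null set. Take a continuous $q$ with $0<q\le p-1$ that equals $p-1$ on this set and has integral below $c_p$.
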